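\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,width=165mm,top=25mm,bottom=25mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{exmp}{Example}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\GF}{\mathrm{GF}}

\begin{document}

\begin{frontmatter}

\title{Infinite families of smallest optimal two-level choice designs\\ for main effects and all two-factor interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how few choice sets an optimal design needs in order to estimate all main effects and all two-factor interactions of $n$ two-level factors, under the multinomial logit model with equally attractive options. For choice sets of size two, and $n=2^k-1$ or $n=2^k-2$ with $k\ge3$ odd, the least number is exactly $2^{k-1}(2^k-1)$. In the first case this is the number of parameters, so a saturated design is universally optimal. For every fixed choice set size and every fixed $r$, the least number has order $n^2$ along $n=r2^k-1$ and $n=r2^k-2$ as $k\to\infty$. For fixed choice set size, fixed $\eta>0$ and all large $n$, efficiency at least $1-\eta/n$ is attained with $O(n^2)$ choice sets. The constructions use the quadratic forms of the Kerdock codes.
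\end{abstract}

\begin{keyword}
Optimal choice designs \sep Saturated designs \sep Two-factor interactions \sep Kerdock codes \sep Hadamard matrix.
\end{keyword}

\end{frontmatter}

\section{Introduction}

In a discrete choice experiment, a respondent sees $N$ choice sets of $m$ options each and picks one option from every set. The options are level combinations of $n$ factors, which have two levels throughout this paper. Every additional choice set is another question to answer, so a design should be small as well as efficient. As is usual, we compare designs under the multinomial logit model with equally attractive options. Accounts of the subject are given by \citet{SB07} and \citet{GS15}.

For the model with all main effects and all two-factor interactions, the best information matrix has long been known. Optimal pairs differ in about half of the factors \citep{vB87,SBM01,GGHS03}, and \citet{BS03} give the corresponding conditions for larger choice sets. The difficulty is to attain this matrix with few choice sets. \citet{SB04} reduce the number of pairs by adding generators to fractional factorial designs. \citet{GSG12} reduce it further with Hadamard matrices and balanced incomplete block designs. In the optimal constructions known to us, the pairs that differ in a given set of factors have a diagonal information matrix on their own. Any such design has at least $n\lfloor(n+1)^2/4\rfloor$ pairs (Remark~\ref{rem-cubic}), whereas the model has only $n(n+1)/2$ parameters.

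The size of these designs has led to two compromises. One is to accept less than full efficiency \citep{SB04}. The other, pursued by \citet{M15}, is to keep only specified interactions in the model. That paper, which regards optimal designs for the full model as mostly too large to use, is our starting point. We ask whether optimality really requires many more choice sets than estimability does.

For infinitely many $n$ it requires no more at all. If $n=2^k-1$ with $k\ge3$ odd, we construct a universally optimal design with $n(n+1)/2$ pairs, one for each parameter. Seven factors then need 28 pairs, where the earlier type of construction needs at least 112. We also find the exact minimum for $n=2^k-2$ with $k\ge3$ odd. For every fixed $m$ and $r$, we show that the minimum has order $n^2$ along $n=r2^k-1$ and $n=r2^k-2$. We know of no earlier infinite family of optimal designs of quadratic size for this model with $m$ fixed. For general $n$ we obtain quadratic size only with a small loss of efficiency.

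The algebraic ingredients are classical. The quadratic forms of Section 3 are those of the codes of \citet{K72}; see \citet[Chapter 15]{MS77} and \citet{CCKS97}. The forms of Section 4 combine their subfield version, as in \citet{Ka82}, with the forms of \citet{G68}. The smallest Kerdock code has been used for ordinary fractional factorial designs by \citet{X05}. Here the two halves of a codeword become the two options of a choice set.

Section 2 sets up the information matrix and gives lower bounds on $N$. Section 3 contains the smallest optimal designs for pairs, and Section 4 treats choice sets of any size. Section 5 compares the sizes and states what remains open.

\section{Notation and information matrix}

Let $n\ge2$ and $m\ge2$. An option is a vector in $\{0,1\}^n$, a choice set consists of $m$ distinct options, and a design is a list of $N$ choice sets, with repetition allowed.

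It is convenient to add a dummy factor that is always at level 0. The $v=n+1$ factors form a set $P$ of \emph{points}. For $x:P\to\GF(2)$ and a two-element subset $e=\{s,t\}$ of $P$, put
$$\chi_e(x)=(-1)^{x(s)+x(t)}.$$
Up to sign, $\chi_e$ is the contrast of a main effect if $e$ contains the dummy, and of a two-factor interaction otherwise. We therefore call the $Q=v(v-1)/2$ sets $e$ the \emph{effects}. Complementing $x$ changes no $\chi_e(x)$. Hence every function $x:P\to\GF(2)$ represents an option, obtained by complementing $x$ if the dummy is at level 1, and any point may serve as the dummy.

For a list $X=(x_1,\ldots,x_m)$ of such functions, define the $Q\times Q$ matrix
\begin{equation}\label{gamma}
\gamma_X(e,f)=\frac1{m^2}\sum_{i<j}\bigl(\chi_e(x_i)-\chi_e(x_j)\bigr)\bigl(\chi_f(x_i)-\chi_f(x_j)\bigr).
\end{equation}
The information matrix of a design with choice sets $X_1,\ldots,X_N$ is
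$$C=\frac1N\sum_{p=1}^N\gamma_{X_p}.$$
Apart from a constant factor and the signs of the contrasts, this is the matrix of \citet{SB07} and of \citet[Section 2]{M15}.

Call $X$ \emph{balanced} if any two of its members differ at $\lfloor v/2\rfloor$ or $\lceil v/2\rceil$ points. No two members of a balanced list are equal or complementary, so it is a choice set. Put
$$\kappa=\kappa(n,m)=\frac{m-1}{m}\cdot\frac{4\lfloor v^2/4\rfloor}{v(v-1)}.$$

The first lemma is the known trace bound, in our notation.

\begin{lemma}\label{lem-trace}
Every design has $\mathrm{trace}(C)\le Q\kappa$, with equality if and only if all its choice sets are balanced.
\end{lemma}

\begin{proof}
If $x$ and $y$ differ at $\delta$ points, then $\sum_e(\chi_e(x)-\chi_e(y))^2=4\delta(v-\delta)$. This is at most $4\lfloor v^2/4\rfloor$, with equality exactly when $\delta$ is $\lfloor v/2\rfloor$ or $\lceil v/2\rceil$. Now sum over the $m(m-1)/2$ pairs in \eqref{gamma}.
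\end{proof}

We call a design \emph{optimal} if $C=\kappa I$. By Lemma~\ref{lem-trace}, this holds if and only if all its choice sets are balanced and $C$ is a multiple of the identity. Such a design is universally optimal in the sense of \citet{K75}. In particular it is $A$-, $D$- and $E$-optimal among all designs with the same $n$ and $m$, whatever their size.

We measure efficiency by $(\det C)^{1/Q}/\kappa$. By the inequality of arithmetic and geometric means, it is at most 1, and equals 1 only for optimal designs. Let $N(n,m)$ be the least number of choice sets in an optimal design, or infinity if there is none.

\begin{lemma}\label{lem-bounds}
(i) Every design with nonsingular $C$ has $N\ge Q/(m-1)$.

\noindent(ii) If $n\ge3$ is odd, then $N(n-1,m)\le N(n,m)$.

\noindent(iii) If $n\equiv2\pmod4$, then $N(n,2)\ge(n+1)(n+2)/2$.
\end{lemma}

\begin{proof}
(i) The differences of $m$ vectors span a space of dimension at most $m-1$. So each $\gamma_X$ has rank at most $m-1$.

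(ii) Delete one factor from an optimal design. The new information matrix is a principal submatrix of $C$. Two options of a choice set now differ at $v/2$ or $v/2-1$ of the $v-1$ points, so the choice sets remain balanced.

(iii) For an optimal design, let $Z$ be the $N\times Q$ integer matrix whose row for the pair $(x,y)$ has entries $(\chi_e(x)-\chi_e(y))/2$. Then $Z'Z=wI$ with $w=N\kappa=N(v+1)/(2v)$. Since $w$ is an integer and $v$ is coprime to $(v+1)/2$, we see that $v$ divides $N$. Also $v$ divides $Q$, and $N\ge Q$.

Suppose $N=Q$. Then $(\det Z)^2=w^Q$, and $Q$ is odd because $v\equiv3\pmod 4$. So $4w=v^2-1$ is a square, which is impossible. Hence $N\ge Q+v=v(v+1)/2$.
\end{proof}

In our constructions $P$ is a subset of a finite vector space $W$ over $\GF(2)$. The polar form of a quadratic form $q$ on $W$ is $B(s,t)=q(s+t)+q(s)+q(t)$. It is bilinear and alternating, that is, $B(s,s)=0$. Conversely, an alternating form with matrix $(B_{ij})$ is the polar form of $\sum_{i<j}B_{ij}t_it_j$. For a function $y$ on $P$, write $X+y=(x_1+y,\ldots,x_m+y)$.

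\begin{lemma}\label{lem-translate}
Let $P\subseteq W$, let $q$ be a quadratic form on $W$ with polar form $B$, and let $e=\{s,s'\}$ and $f=\{t,t'\}$ be effects. Then, summing over all linear maps $b:W\to\GF(2)$,
$$\sum_b\gamma_{X+q+b}(e,f)=
\begin{cases}
|W|\,(-1)^{B(s+t,h)}\,\gamma_X(e,f)&\text{if } s+s'=t+t'=h,\\
0&\text{if } s+s'\ne t+t'.
\end{cases}$$
\end{lemma}

\begin{proof}
By \eqref{gamma}, $\gamma_{X+y}(e,f)=\chi_e(y)\chi_f(y)\gamma_X(e,f)$. The sum of $(-1)^{b(s+s'+t+t')}$ over $b$ is $|W|$ if $s+s'=t+t'$, and zero otherwise. In the first case,
$$q(s)+q(s+h)+q(t)+q(t+h)=B(s,h)+B(t,h)=B(s+t,h).\qedhere$$
\end{proof}

\section{Optimal designs for choice sets of size two}

We first explain why a design of quadratic size cannot be assembled from orthogonal pieces in the usual way. The \emph{split} of a pair $(x,y)$ is the unordered partition of $P$ into the points where $x$ and $y$ agree and the points where they differ.

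\begin{remark}\label{rem-cubic}
Suppose that, in an optimal design with $m=2$, the pairs with any given split have a diagonal information matrix. Then $N\ge n\lfloor v^2/4\rfloor$.
\end{remark}

\begin{proof}
Each of these diagonal matrices has $\lfloor v^2/4\rfloor$ nonzero entries. By rank, each split that occurs is used at least that often. Attach to each pair the vector $g=((-1)^{x(t)+y(t)})_{t\in P}$, which its split determines up to sign. The matrix $\sum gg'$ has diagonal entries $N$ and off-diagonal entries $N(1-2\kappa)\ne N$. Its rank is therefore at least $v-1=n$, so at least $n$ splits occur.
\end{proof}

In the next construction each split is used only $v/2$ times, and the off-diagonal entries cancel between different splits.

\begin{theorem}\label{th-pairs}
For every odd $k\ge3$,
$$N(2^k-1,2)=N(2^k-2,2)=2^{k-1}(2^k-1).$$
In particular, for $n=2^k-1$ with $k\ge3$ odd, there is an optimal design with exactly as many pairs as parameters.
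\end{theorem}

\begin{proof}
The lower bounds are parts (i) and (iii) of Lemma~\ref{lem-bounds}. By part (ii), it remains to construct an optimal design with $v(v-1)/2$ pairs on $v=2^k$ points.

Let $P=W=\GF(2^k)$, and let $\Tr$ be the trace to $\GF(2)$. Since $k$ is odd, $\Tr(1)=1$. Put
$$q(t)=\sum_{i=1}^{(k-1)/2}\Tr\bigl(t^{2^i+1}\bigr).$$
Because $\Tr(s^{2^i}t)=\Tr(st^{2^{k-i}})$, the polar form of $q$ is
$$B(s,t)=\sum_{i=1}^{k-1}\Tr\bigl(st^{2^i}\bigr)=\Tr(st)+\Tr(s)\Tr(t).$$
Let $d^*$ consist of the pairs $(x_{a,b},y_{a,b})$ with $a\neq0$ and $\Tr(b)=0$, where
\begin{equation}\label{pairs}
x_{a,b}(t)=q(at)+\Tr(abt),\qquad y_{a,b}(t)=x_{a,b}(t)+\Tr(at).
\end{equation}
There are $N=v(v-1)/2$ of them.

\medskip\noindent Claim: $d^*$ is optimal.\medskip

Every pair is balanced, since $\Tr(at)=1$ for half of the points $t$. Replacing $b$ by $b+1$ in \eqref{pairs} interchanges the two options. So letting $b$ run through the whole field lists each pair twice, and $\Tr(abt)$ then runs through all linear maps of $t$.

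By Lemma~\ref{lem-translate}, $C(e,f)=0$ unless $e=\{s,s+h\}$ and $f=\{t,t+h\}$ for some $h\ne0$. In that case put $\lambda=(s+t)/h$, and note that $e=f$ if and only if $\lambda\in\{0,1\}$. For the list $X=(0,\Tr(a\,\cdot))$, the entry $\gamma_X(e,f)$ is 1 if $\Tr(ah)=1$, and 0 otherwise. Writing $p=ah$, we obtain
$$NC(e,f)=\frac v2\sum_{\Tr(p)=1}(-1)^{B(\lambda p,p)}
=\frac v2\sum_{\Tr(p)=1}(-1)^{\Tr(\lambda(p^2+p))}.$$
The map $p\mapsto p^2+p$ sends the field onto the hyperplane $\Tr(z)=0$. Its fibres are the sets $\{p,p+1\}$, and each contains exactly one element of trace 1. Hence
$$NC(e,f)=\frac v2\sum_{\Tr(z)=0}(-1)^{\Tr(\lambda z)}=
\begin{cases}v^2/4&\text{if }\lambda\in\{0,1\},\\0&\text{otherwise.}\end{cases}$$
Thus $C$ is a multiple of the identity, and $d^*$ is optimal.
\end{proof}

The two options in \eqref{pairs} are the two halves of a word of the Kerdock code of length $2^{k+1}$.

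\begin{exmp}
Let $k=3$ and $\theta^3=\theta+1$, and label the seven factors by $1,\theta,\ldots,\theta^6$. Taking $a=1$ and $b=0,\theta,\theta^2,\theta^4$ gives
$$\begin{array}{cc}
(1110100,\ 0111111),&(1100011,\ 0101000),\\
(1011010,\ 0010001),&(1001101,\ 0000110).
\end{array}$$
The other values of $a$ shift the factors cyclically. The resulting 28 pairs estimate the 7 main effects and 21 interactions with $C=(4/7)I$. Deleting any one factor gives an optimal design for six factors. For neither six nor seven factors is there an optimal design with fewer than 28 pairs.
\end{exmp}

\section{Optimal designs for choice sets of any size}

Fix $m\ge2$, and let $M=2^\mu$ be the least power of two with $M\ge m$. Let $K=\GF(M)$, and let $F$ be an extension of $K$ of odd degree. Write $T:F\to K$ and $\tr:K\to\GF(2)$ for the trace maps, and $\Tr=\tr\circ\,T$. We use the standard facts that $T(p^2)=T(p)^2$, that $T(\delta)=\delta$ for $\delta\in K$ since the degree is odd, and that $z\mapsto\Tr(\lambda z)$ vanishes on $\ker T$ if and only if $\lambda\in K$.

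For $a\in F$ and $c\in K$, define
$$B_{a,c}(s,t)=\Tr(a^2st)+\tr\bigl(\sigma\tau+c(\sigma^2\tau+\sigma\tau^2)\bigr),
\qquad \sigma=T(as),\quad\tau=T(at).$$
This form on $F$ is bilinear over $\GF(2)$. It is alternating because $\Tr(a^2s^2)=\tr(\sigma^2)$.

\begin{lemma}\label{lem-forms}
Let $h\in F\setminus\{0\}$, $\alpha\in K$ and $\lambda\in F\setminus\{0,1\}$. If $\lambda\notin K$ or $\alpha\ne0$, then
$$\sum_{c\in K}\ \sum_{a:\,T(ah)=\alpha}(-1)^{B_{a,c}(\lambda h,h)}=0.$$
\end{lemma}

\begin{proof}
Put $p=ah$. Then $p$ runs through $T^{-1}(\alpha)$, and $\sigma=T(\lambda p)$, $\tau=\alpha$.

\emph{Case 1: $\lambda\notin K$.} Fix $c$ and put $\delta=\alpha+\sqrt{c\alpha}+c\alpha^2\in K$. Since $\tr(c\sigma^2\alpha)=\tr(\sigma\sqrt{c\alpha})$,
$$B_{a,c}(\lambda h,h)=\Tr(\lambda p^2)+\tr(\sigma\delta)=\Tr\bigl(\lambda(p^2+\delta p)\bigr).$$
The additive map $p\mapsto p^2+\delta p$ has kernel $\{0,\delta\}$, which meets $\ker T$ only in 0 because $T(\delta)=\delta$. So it maps $T^{-1}(\alpha)$ bijectively onto $T^{-1}(\alpha^2+\delta\alpha)$. This is a coset of $\ker T$, on which $\Tr(\lambda z)$ takes both values equally often. The inner sum is therefore zero.

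\emph{Case 2: $\lambda\in K$ and $\alpha\ne0$.} Now $\sigma=\lambda\alpha$ and $\Tr(\lambda p^2)=\tr(\lambda\alpha^2)=\tr(\sigma\tau)$. Hence
$$B_{a,c}(\lambda h,h)=\tr\bigl(c\,\alpha^3(\lambda^2+\lambda)\bigr).$$
Since $\alpha^3(\lambda^2+\lambda)\ne0$, the sum over $c$ is zero.
\end{proof}

The construction expands a small auxiliary array. A \emph{seed} on a set $R$ of $r$ points is a nonempty list $\mathcal E$ of $m$-tuples $\varepsilon=(\varepsilon_1,\ldots,\varepsilon_m)$ of functions $R\to\GF(2)$ with two properties.
\begin{description}
\item[(S1)] In each tuple, either all the $\varepsilon_i$ are equal, or any two differ at exactly $r/2$ points.
\item[(S2)] $\sum_{\varepsilon\in\mathcal E}\chi_g(\varepsilon_i)\chi_{g'}(\varepsilon_j)=0$ for all $i\ne j$ and all two-element subsets $g,g'$ of $R$, equal or not.
\end{description}

\begin{lemma}\label{lem-seed}
A seed on $r$ points exists in each of the following cases:

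\noindent(i) $r=1$, with $|\mathcal E|=1$;

\noindent(ii) $m=2$ and a Hadamard matrix of order $r$ exists, with $|\mathcal E|=r$;

\noindent(iii) $r$ is a multiple of $M$.
\end{lemma}

\begin{proof}
We write Hadamard matrices with 0 for $+1$ and 1 for $-1$.

(i) Take the zero tuple.

(ii) Normalize the matrix so that its first row is zero, and take the tuples $(0,y)$, where $y$ runs through the rows. Orthogonality of the rows gives (S1), and orthogonality of the columns gives (S2).

(iii) Take $m$ rows of a Hadamard matrix of order $M$, and repeat each column $r/M$ times. List the images of this tuple under all $r!$ permutations of $R$, and append $r!/(r-1)$ zero tuples. Then replace each tuple $\varepsilon$ by its $2^r$ translates $\varepsilon+y$. Property (S1) is clear.

A translation multiplies a term of (S2) by $\chi_g(y)\chi_{g'}(y)$, so the sum vanishes when $g\ne g'$. When $g=g'$ the term is $\chi_g(\varepsilon_i+\varepsilon_j)$. If $z$ has $r/2$ ones, the mean of $\chi_g(z)$ over all $g$ is $-1/(r-1)$. So the permuted tuples contribute $-2^rr!/(r-1)$, which the zero tuples cancel.
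\end{proof}

\begin{theorem}\label{th-expand}
Let $\mathcal E$ be a seed on $r$ points, and put $\rho=\lceil\log_2r\rceil$. Then for every $\ell\ge1$,
$$N(rM^\ell-1,m)\le|\mathcal E|\,2^\rho M^{\rho+2}\,M^{2\ell}.$$
\end{theorem}

\begin{proof}
Let the degree of $F$ over $K$ be the least odd integer that is at least $\ell+\rho$. Choose a $K$-subspace $V$ of $F$ of dimension $\ell$, and elements $u_1,\ldots,u_\rho$ that are linearly independent over $K$ modulo $V$. Let $U$ be their span over $\GF(2)$, and identify $R$ with a subset of $U$. Put
$$W=U\oplus V,\qquad P=R+V,$$
so that $v=rM^\ell$. Write $t=\bar t+\pi(t)$ for $t\in W$, with $\bar t\in U$ and $\pi(t)\in V$.

Fix distinct $\omega_1,\ldots,\omega_m\in K$. For $\varepsilon\in\mathcal E$ and $a\in F$, let $X_{\varepsilon,a}=(x_1,\ldots,x_m)$, where
$$x_i(t)=\varepsilon_i(\bar t)+\Tr\bigl(a\omega_i\pi(t)\bigr),\qquad t\in P.$$
Let $q_{a,c}$ be a quadratic form on $W$ whose polar form is the restriction of $B_{a,c}$. Consider all the lists
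\begin{equation}\label{lists}
X_{\varepsilon,a}+q_{a,c}+b,
\end{equation}
where $\varepsilon\in\mathcal E$, $a\in F$, $c\in K$, and $b:W\to\GF(2)$ is linear. Their number is
$$L=|\mathcal E|\,|F|\,M\,|W|\le|\mathcal E|\,2^\rho M^{\rho+2}M^{2\ell}.$$
Let $d^*$ be obtained by discarding the lists whose $m$ members are all equal.

\medskip\noindent Claim 1: $d^*$ is nonempty and all its lists are balanced.\medskip

Adding $q_{a,c}+b$ does not change where two members differ, so it is enough to examine $X_{\varepsilon,a}$. Suppose that the $K$-linear map $t\mapsto T(at)$ is nonzero on $V$, as it is for some $a$. It then maps $V$ onto $K$. For $i\ne j$, the map $t\mapsto\tr((\omega_i+\omega_j)T(at))$ is therefore nonzero on $V$. So $x_i$ and $x_j$ differ at half of the points of each coset of $V$ in $P$.

If instead $T(at)=0$ on $V$, then $x_i(t)=\varepsilon_i(\bar t)$. By (S1), the list is either balanced or discarded.

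\medskip\noindent Claim 2: The information matrix of $d^*$ is a multiple of the identity.\medskip

Let $G$ be the sum of the matrices $\gamma$ of all the lists \eqref{lists}. The discarded lists contribute zero, so it is enough to show that $G=L\frac{m-1}{m}I$.

By Lemma~\ref{lem-translate}, $G(e,f)=0$ unless $e=\{s,s+h\}$ and $f=\{t,t+h\}$ for some $h\ne0$. In that case, with $\lambda=(s+t)/h$,
\begin{equation}\label{G}
G(e,f)=|W|\sum_{c\in K}\sum_{a\in F}(-1)^{B_{a,c}(\lambda h,h)}\,\Gamma(a),
\qquad \Gamma(a)=\sum_{\varepsilon\in\mathcal E}\gamma_{X_{\varepsilon,a}}(e,f).
\end{equation}
We have $e=f$ exactly when $\lambda\in\{0,1\}$, and then every sign in \eqref{G} is $+1$.

\emph{Case 1: $h\in V$.} Put $\alpha=T(ah)$. Then $\chi_e(x_i)=\chi_f(x_i)=(-1)^{\tr(\omega_i\alpha)}$, and so
$$\Gamma(a)=\frac{2|\mathcal E|}{m^2}\sum_{i<j}\Bigl(1-(-1)^{\tr((\omega_i+\omega_j)\alpha)}\Bigr).$$
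This depends only on $\alpha$, and it vanishes when $\alpha=0$. If $e\ne f$, applying Lemma~\ref{lem-forms} to each $\alpha\ne0$ gives $G(e,f)=0$. As $a$ runs through $F$, the value $\alpha$ is uniform on $K$, so the mean of $\Gamma(a)$ is $|\mathcal E|(m-1)/m$. Hence $G(e,e)=L(m-1)/m$.

\emph{Case 2: $h\notin V$.} Now $g=\{\bar s,\bar s+\bar h\}$ and $g'=\{\bar t,\bar t+\bar h\}$ are two-element subsets of $R$. With $\zeta_i=(-1)^{\Tr(a\omega_i\pi(h))}$, we have
$$\chi_e(x_i)=\zeta_i\chi_g(\varepsilon_i),\qquad \chi_f(x_i)=\zeta_i\chi_{g'}(\varepsilon_i).$$
Expand \eqref{gamma} and sum over $\varepsilon$. The terms containing $\zeta_i\zeta_j$ with $i\ne j$ vanish by (S2). This leaves
$$\Gamma(a)=\frac{m-1}{m^2}\sum_{\varepsilon\in\mathcal E}\sum_{i=1}^m\chi_g(\varepsilon_i)\chi_{g'}(\varepsilon_i),$$
which does not depend on $a$. If $e=f$ it equals $|\mathcal E|(m-1)/m$, and again $G(e,e)=L(m-1)/m$.

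Let $e\ne f$. Both $h$ and $\lambda h=s+t$ lie in $W$. Modulo $V$, their coordinates with respect to $u_1,\ldots,u_\rho$ are therefore 0 or 1, and some coordinate of $h$ is 1. If $\lambda$ were in $K$, the same coordinate of $\lambda h$ would be $\lambda$, forcing $\lambda\in\{0,1\}$. Hence $\lambda\notin K$. Applying Lemma~\ref{lem-forms} to every $\alpha\in K$ gives $G(e,f)=0$.

By the two claims, $d^*$ is optimal.
\end{proof}

\begin{corollary}\label{cor-explicit}
(i) If $n+1=M^\ell$, then $N(n,m)\le M^2(n+1)^2$.

\noindent(ii) If $n+1=r2^\ell$ with $\ell\ge1$, and a Hadamard matrix of order $r$ exists, then $N(n,2)\le16r(n+1)^2$.

\noindent(iii) If $k\ge2$ is even and $n=2^k-1$ or $n=2^k-2$, then
$$2^{k-1}(2^k-1)\le N(n,2)\le2^k(2^k-1).$$
\end{corollary}

\begin{proof}
Parts (i) and (ii) follow from Theorem~\ref{th-expand} and Lemma~\ref{lem-seed}, using $2^\rho<2r$ for (ii).

For (iii), take $r=1$, $M=2$ and $\ell=k$ in the construction, so that $|F|=2^{k+1}$. Exactly two values of $a$ give discarded lists. The form $B_{a,c}$ does not depend on $c$, so we may take $q_{a,0}=q_{a,1}$. Also, $b$ and $b+\Tr(a\,\cdot)$ give the same pair. Thus the pairs fall into groups of four equal ones. Keeping one from each group does not change $C$, and leaves $(2^{k+1}-2)2^{k-1}$ pairs. Lemma~\ref{lem-bounds} gives the rest.
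\end{proof}

Since the seed stays fixed as $\ell$ grows, we obtain the order of the minimum for every choice set size. No unproved assumption on Hadamard matrices is needed.

\begin{theorem}\label{th-order}
For all integers $m\ge2$ and $r\ge1$ there is a constant $A(m,r)$ such that
$$\frac{n(n+1)}{2(m-1)}\le N(n,m)\le A(m,r)\,n^2$$
whenever $n=r2^k-1$ or $n=r2^k-2$ with $k\ge2\lceil\log_2m\rceil$.
\end{theorem}

\begin{proof}
Write $k=\mu\ell+i$ with $\mu\le i<2\mu$ and $\ell\ge1$. Then $r2^k=(r2^i)M^\ell$, and $M$ divides $r2^i$. By Lemma~\ref{lem-seed}(iii), we can fix a seed on $r2^i$ points for each of the $\mu$ values of $i$. Theorem~\ref{th-expand} gives the upper bound for $n=r2^k-1$. Lemma~\ref{lem-bounds} gives the upper bound for $n=r2^k-2$ and the lower bound.
\end{proof}

\begin{corollary}\label{cor-all}
Let $m\ge2$ and $0<\eta<1$. There is a constant $A'(m,\eta)$ such that, for every sufficiently large $n$, some design with at most $A'(m,\eta)n^2$ choice sets has $C$ a multiple of the identity and efficiency at least $1-\eta/n$.
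\end{corollary}

\begin{proof}
Fix $i$ with $2^{-i}\le\eta$. Choose $k$ with $2^{i+k}\le v<2^{i+k+1}$, and put $r=\lceil v/2^k\rceil$ and $v'=r2^k$. Then $r\le2^{i+1}$ and $v\le v'\le(1+\eta)v$. For large $n$, Theorem~\ref{th-order} gives an optimal design on $v'$ points with at most $A'(m,\eta)n^2$ choice sets.

Delete $v'-v$ factors. As $v'-v<v'/2$, the options in each choice set remain distinct. The information matrix becomes $\frac{(m-1)v'}{m(v'-1)}I$, while $\kappa(n,m)\le\frac{(m-1)v}{m(v-1)}$. So the efficiency is at least
$$\frac{v'(v-1)}{v(v'-1)}=1-\frac{v'-v}{v(v'-1)}\ge1-\frac\eta n.\qedhere$$
\end{proof}

\section{Discussion}

Table~\ref{tb-1} compares the designs for pairs with the bound of Remark~\ref{rem-cubic}. For $n=2^k-1$, the new designs are smaller than that bound by a factor $(n+1)/2$ when $k$ is odd, and $(n+1)/4$ when $k$ is even. For these $n$ with $k$ odd, giving up efficiency cannot save a single pair, because no smaller design estimates the model.

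\begin{table}[ht]
\caption{Numbers of pairs in optimal designs for main effects and all two-factor interactions.}
\label{tb-1}
\centering
\begin{tabular}{|l|rrrrrrr|}
\hline
Factors $n$&6&7&14&15&30&31&127\\
\hline
Parameters $Q$&21&28&105&120&465&496&8128\\
Lower bound (Lemma~\ref{lem-bounds})&28&28&120&120&496&496&8128\\
Designs of this paper&28&28&240&240&496&496&8128\\
Bound of Remark~\ref{rem-cubic}&72&112&784&960&7200&7936&520192\\
\hline
\end{tabular}
\end{table}

The matrix $\gamma_X$ is the covariance matrix of the contrasts within $X$. So $C$ is also proportional to the information matrix of a two-level factorial experiment in $N$ blocks of size $m$, under the usual linear model with fixed block effects. All the designs are optimal in that setting too. In the logit model their optimality is local, at equally attractive options.

Three questions remain open. The first is to close the factor of two in Corollary~\ref{cor-explicit}(iii). The second is to find the right constant for $m\ge3$, since the seeds of Lemma~\ref{lem-seed}(iii) are very large and serve only to settle the order of growth. The third is whether $N(n,2)=O(n^2)$ holds for all $n$. Our constant grows with the odd part of $n+1$ or $n+2$, whichever of the two is even, so for unrestricted $n$ we have proved only Corollary~\ref{cor-all}.

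\end{document}
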